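# Spatial Differencing, Nugget Effect and Minimax Rates under Infill Asymptotics

Claude

*Autonomous unpublished manuscript*

**Abstract**

A twice differentiable regression function of location and $d$ regressors is estimated at a point, from $T$ observations at each of $N\ge T^{2/(d+4)}$ irregular but evenly spread sites in a fixed planar region. Lu, Tjøstheim and Yao (2008) showed that spatial smoothing can accelerate convergence when the regressor process has a nugget effect. We show that the relevant quantity is $\Lambda=N\rho^2$, where $\rho$ is the size of the regressor increments between nearest neighbours. We assume geometric mixing in time, smooth regressor densities, and a condition on noise increments which Matérn noise satisfies. For $d\le3$, a differencing estimator then has error of order
$$T^{-1/2}+(NT)^{-2/(d+6)}+(T\kappa)^{-2/(d+4)},$$
where $\kappa=\Lambda^{1/2}$, $\Lambda/(1+\log\Lambda)$ and $\Lambda$ for $d=1,2$ and $3$. We prove a matching minimax lower bound for a class of exogenous regressors, including Matérn fields of smoothness $\nu\ne1$ with a fixed, shrinking or zero nugget. Thus root-$T$ estimation is possible with no nugget effect at all. Strictly inside the root-$T$ regime, the estimator is asymptotically normal without stationarity over space. For $d\ge4$ the rate is established in part of the parameter range.

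*Keywords*: Fixed-domain asymptotics; Matérn field; Minimax rate; Nonparametric regression; Spatio-temporal processes; Variance reduction

## 1 Introduction

This paper aims to determine how much neighbouring locations can contribute to the estimation of a nonparametric spatio-temporal regression under infill asymptotics. Our starting point is Theorem 2 of Lu, Tjøstheim and Yao (2008), hereafter LTY. They fit a kernel regression with bandwidth $h$ to the time series at each site, and then average the fits over space. With a nugget effect in the regressors, the variance can fall from order $(Th^d)^{-1}$ to order $T^{-1}$. Under their condition for regressors without a nugget effect, its order does not change. They give neither a lower bound nor a limit distribution for the smoothed estimator. Related two-step procedures appear in Zhang *et al.* (2003), Lu *et al.* (2009) and Al-Sulami *et al.* (2017).

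We replace these two cases by one rate, which depends on the regressor variogram at the distance between neighbouring sites. A nugget effect and rough continuous paths enter it in the same way. Theorem 1 shows that a new estimator attains this rate when $d\le3$, and for every $d$ when the nugget is fixed. It allows lagged responses as regressors and nonstationarity over space, and it includes a central limit theorem in the root-$T$ regime. Theorem 2 gives a matching lower bound, with no logarithmic loss, for exogenous regressors with power-law increments and a possible nugget. So the need for a nugget in LTY comes from their estimator. Our conditions on the sites, mixing, moments and densities are stronger than theirs, and for a vanishing nugget we add a condition on the noise. On the other hand, we assume no expansion of the initial estimators.

The first two terms of the rate are analogous to the dense and sparse rates for functional data (Cai and Yuan 2011). Castellana and Leadbetter (1986) showed that rough paths can give parametric rates in density estimation. Wang (2003) and Mammen *et al.* (2009) exploit within-cluster information in nonparametric regression. Druckenmiller and Hsiang (2018) and Datta and Stein (2025) use spatial differences to estimate a linear slope. The latter paper and Huang (2026) relate estimability from a single field to the roughness of the regressor. To our knowledge the third term of the rate, its optimality and the weights which attain it are new.

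## 2 Models and estimation methods

### 2.1 Spatio-temporal regression model

At sites $s_1,\dots,s_N\in\mathcal S=[0,1]^2$ we observe $(Y_t(s),X_t(s))\in\mathbb R\times\mathbb R^d$, where
$$Y_t(s)=m\{s,X_t(s)\}+\varepsilon_t(s),\qquad t=1,\dots,T.\tag{2.1}$$
The target is $m(s_0,x_0)$, with $s_0$ a fixed interior point of $\mathcal S$. We take $x_0=0$.

Write $X_{ti}=X_t(s_i)$, and similarly $Y_{ti}$ and $\varepsilon_{ti}$. Let $|\cdot|$ be the Euclidean norm, $\|\cdot\|_k$ the $L^k$ norm, and $B(r)=\{x:|x|\le r\}$. Fix $R_0\ge1$ and $C_0\ge1$, and put $D=B(R_0+3)$. Let $\mathcal M$ be the class of functions $m$ whose derivatives of order at most 2 are continuous and bounded by $C_0$ on $\mathcal S\times D$.

Limits are taken as $T\to\infty$. The sites and all distributions may depend on $T$. The generic constants $c,C>0$ do not.

**A1** $\varepsilon_t=\varepsilon_{1,t}+\varepsilon_{2,t}$, where the two fields are independent with mean zero, $\varepsilon_{1,t}$ has a continuous covariance function $\Gamma_1$, and $\varepsilon_{2,t}$ is uncorrelated across locations. The pair $(\varepsilon_{1,t},\varepsilon_{2,t})$ has the same law for all $t$. It is independent of the $\sigma$-field $\mathcal F_{t-1}$ generated by the earlier pairs and the regressors up to time $t$. Also $E|\varepsilon_t(s)|^{d+3}\le C_0$.

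**A2** $N\ge T^{2/(d+4)}$. Distinct sites are at least $N^{-1/2}/C_0$ apart, and every point of $\mathcal S$ is within $C_0N^{-1/2}$ of a site.

The bound on $N$ says that the spacing of the sites is at most of the order $T^{-1/(d+4)}$, the usual bandwidth for one time series. Let $s_{i'}$ be a nearest neighbour of $s_i$. Then $|s_i-s_{i'}|\asymp N^{-1/2}$, and each site is the nearest neighbour of at most six others.

Let $\rho\in[N^{-1/2},1]$ be a scale for the increments $X_{ti}-X_{ti'}$, in the sense of A4 below. Denote by $p_i$ the density of $X_{ti}$, and by $q_i$ that of $(X_{ti'},(X_{ti}-X_{ti'})/\rho)$. Both are unknown.

### 2.2 A two-step estimator for $m(s_0,0)$

Let $K$ be a smooth even probability density supported in $B(1/2)$, and let $L=K*K$. Write $K_h=h^{-d}K(\cdot/h)$, and likewise $L_h$. Fix an integer $\mu>d(d+2)/2$, and put
$$\lambda=\lceil\log^2T\rceil,\qquad T_1=\lfloor T/\log^3T\rfloor,\qquad \ell=T^{-1/(d+4)}\log T .$$
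The first step uses the times $\lambda,2\lambda,\dots,T_1\lambda$. The second uses $\mathcal T=\{(T_1+1)\lambda,\dots,T\}$, which has $T_2\sim T$ elements.

#### 2.2.1 Initial estimation

Let $s_*$ be a site nearest to $s_0$. Let $\widehat m_0$ be the Nadaraya–Watson estimator at $s_*$ with kernel $K_\ell$, with $0/0=0$, truncated to $[-C_0,C_0]$. Put $\widehat m=K_\ell*\widehat m_0$.

Let $\widehat p_i$ and $\widehat q_i$ be kernel density estimators, truncated to $[1/C_0,C_0]$. They use bounded, compactly supported kernels of order $\mu$ and the bandwidth $T_1^{-1/(2\mu+2d)}$.

#### 2.2.2 Smoothing and differencing

Choose bandwidths $h\le R\le R_0$. By A2 there is $C_1\ge1$ such that, for small $h$ with $Nh^2\ge C_1$, there exist weights satisfying
$$0\le a_i\le \frac{C}{Nh^2}I(|s_i-s_0|\le h),\qquad \sum_i a_i=1,\qquad \sum_i a_is_i=s_0.\tag{2.2}$$
Indeed, each open quadrant of the disc contains at least $cNh^2$ sites, and $s_0$ is a convex combination of the four centroids of these sites.

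Put $\widehat\pi_i=\int_{B(R)}\widehat p_i$, $\varphi_i=\widehat p_iI_{B(R)}/\widehat\pi_i$ and $F_i=K_h-\varphi_i$. Define
$$V_i(x)=\int_0^1\!\!\int\frac{x-y}{\theta^{d+1}}\,\varphi_i\Big(y+\frac{x-y}{\theta}\Big)K_h(y)\,dy\,d\theta,$$
$$\Psi_i(x,x')=K_\rho(x-x')\{F_i(x)-(K_\rho*F_i)(x')\}+V_i(x')^{\top}\nabla L_\rho(x-x'),$$
$$v_{ti}=\frac{I(|X_{ti}|\le R)}{\widehat\pi_i},\qquad u_{ti}=\frac{\rho^d\,\Psi_i(X_{ti},X_{ti'})}{\widehat q_i\{X_{ti'},(X_{ti}-X_{ti'})/\rho\}}.$$
With residuals $\widehat\varepsilon_{ti}=Y_{ti}-\widehat m(X_{ti})$, the estimator is
$$\check m=\int K_h\widehat m+\frac1{T_2}\sum_{t\in\mathcal T}\sum_i a_i\big\{v_{ti}\widehat\varepsilon_{ti}+u_{ti}(\widehat\varepsilon_{ti}-\widehat\varepsilon_{ti'})\big\}.\tag{2.3}$$

The weights $v_{ti}$ average the residuals over the wide window $B(R)$, which keeps the variance small. The differences then bring the bias down to that of the narrow kernel $K_h$. The field $V_i$ is a version of Bogovskiĭ's (1979) solution of $\operatorname{div}V_i=F_i$. Correcting an initial fit by weighted residuals on a separate sample follows Robins *et al.* (1994) and Chernozhukov *et al.* (2018).

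## 3 Variance reduction

We need three more regularity conditions.

**A3** For any five sites, the time series of regressors and noise at these sites is strictly stationary and $\beta$-mixing, with $\beta(k)\le C_0e^{-k/C_0}$.

**A4** On $D$ and $D\times B(2)$ respectively, $p_i$ and $q_i$ take values in $[1/C_0,C_0]$, and their derivatives up to order $\mu$ are bounded by $C_0$. For $i\ne j$, the pair $(X_{ti},X_{tj})$ has a density bounded by $C_0\rho^{-d}$ on $D^2$.

**A5** For a given sequence $\omega_T\to0$ and all real $z_1,\dots,z_N$,
$$\operatorname{Var}\Big\{\sum_i z_i(\varepsilon_{ti}-\varepsilon_{ti'})\Big\}\le C_0\sum_i z_i^2+\omega_T\rho^{d+2}\Big(\sum_i|z_i|\Big)^2 .$$

A fixed nugget in the regressors corresponds to $\rho\asymp1$. In that case every fixed noise law satisfying A1 satisfies A5, because $\Gamma_1$ is uniformly continuous.

For general $\rho$, the component $\varepsilon_{2,t}$ satisfies A5 with $\omega_T=0$. So does a field with covariance $\exp(-|s-s'|^2/b^2)$, uniformly in $b$. If $b\ge N^{-1/2}$, the covariance of its $i$th and $j$th differences is at most $C(Nb^2)^{-1}e^{-|s_i-s_j|/b}$ in modulus, and this matrix has bounded row sums. If $b<N^{-1/2}$, the covariance matrix of the field itself has bounded row sums. Hence A5 covers all scale mixtures of these covariances, in particular all Matérn covariances, with or without a nugget.

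Define $\Lambda=N\rho^2\ge1$,
$$\kappa=\begin{cases}\Lambda^{1/2},&d=1,\\ \Lambda/(1+\log\Lambda),&d=2,\\ \Lambda,&d\ge3,\end{cases}\qquad r=T^{-1/2}+(NT)^{-2/(d+6)}+(T\kappa)^{-2/(d+4)}.\tag{3.1}$$
Thus $\Lambda$ measures the quadratic variation of the regressor field over the sites. The factor $\kappa$ has the order of the expected number of points visited by a $d$-dimensional simple random walk in $\Lambda$ steps (Dvoretzky and Erdős 1951).

### 3.1 Convergence rate and asymptotic normality

We refer to three cases:

- (a) $d\le3$;
- (b) $\rho$ is bounded away from 0;
- (c) $d\ge4$ and $\Lambda\le T^\alpha$ for a fixed $\alpha<4/(d+2)$.

**Theorem 1.** Let A1–A5 hold and $m\in\mathcal M$. Let
$$T^{-1/4}/\log T\le h\le\ell,\qquad Nh^2\ge C_1,\qquad h\le R\le\min(R_0,h\kappa^{1/d}).\tag{3.2}$$

(i) We have
$$\check m-m(s_0,0)=O(h^2)+M_T+o_P(S_T)+O_P(e_T),$$
where $EM_T=0$, $EM_T^2\le CS_T^2$, and
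$$S_T^2=\frac1{TR^d}+\frac1{NTh^{d+2}},\qquad e_T^2=\frac{\ell^2\log^2T}{T}(h\vee\rho)^{2-d}.$$
In cases (a) and (b), $e_T=o(T^{-1/2})$.

(ii) Take $h^2=C_1r$ and $R=\min(1,h\kappa^{1/d})$. In each of the cases (a), (b) and (c),
$$\check m-m(s_0,0)=O_P(r).$$
Both (i) and (ii) hold uniformly over $\mathcal M$ and over the laws satisfying A1–A5.

(iii) In case (a) or (b), let the noise law be fixed, with $\sigma_1^2=\Gamma_1(s_0,s_0)>0$. Let $R$ be fixed, $Th^4\to0$, $\kappa h^d\to\infty$ and $Nh^{d+2}\to\infty$. Then
$$\frac{\sqrt T\{\check m-m(s_0,0)\}}{\sigma_1\gamma_T}\xrightarrow{D}N(0,1),$$
where the nonrandom $\gamma_T$ satisfies $1\le\gamma_T^2\le1/\min_iP(|X_{ti}|\le R)$. Suppose further that the conditions hold for every $R_0$, with $C_0$ depending on $R_0$, and that the $X_{ti}$ are uniformly tight. Then, for $R=R_0\to\infty$ sufficiently slowly,
$$\sqrt T\{\check m-m(s_0,0)\}\xrightarrow{D}N(0,\sigma_1^2).$$

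**Remark 1.** (i) A bandwidth as in (iii) exists when $N/T^{(d+2)/4}\to\infty$ and $\kappa/T^{d/4}\to\infty$. This is compatible with $\rho\to0$, so no nugget effect is required.

(ii) With a fixed regressor nugget, the root-$T$ variance in Theorem 2 of LTY is $\sigma_1^2q/p^2$. Here $p$ is the marginal density at $x_0$, and $q$ is the limiting joint density of two nearby regressors at $(x_0,x_0)$. For the Gaussian regressors of Corollary 1 below, with nugget variance $\tau^2$,
$$\frac q{p^2}=\Big(\frac{1+\tau^2}{\tau\sqrt{2+\tau^2}}\Big)^d>1 .$$
This factor is about $7.1^d$ for $\tau=0.1$. Theorem 1(iii) removes it.

(iii) The variance $\sigma_1^2$ cannot be reduced in general. Let the noise be Gaussian and independent of the regressors, and let $\Gamma_1(\cdot,s_0)$ be twice continuously differentiable. The submodel $m+\theta\,\Gamma_1(\cdot,s_0)/\sigma_1^2$ is a Gaussian shift with information
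$$T\sigma_1^{-4}\operatorname{Var}\big[E\{\varepsilon_{1,t}(s_0)\mid\varepsilon_{t1},\dots,\varepsilon_{tN}\}\big]\le T/\sigma_1^2.$$
So no regular estimator has a smaller asymptotic variance.

**Proof of Theorem 1.** Only indices with $a_i>0$ and their neighbours matter. Put
$$n=Nh^2,\qquad Q=(\kappa h^d)^{-1}+(nh^d)^{-1}.$$
By (3.2), $Q\le TS_T^2$ and $TS_T^2\ge R_0^{-d}$.

We use the following consequence of A3, which follows by induction from the definition of $\beta$-mixing. Consider the data at five or fewer sites, at times at least $\lambda$ apart. Their joint law is within $T\beta(\lambda)$ in total variation of the law under which the times are independent. This error is $O(T^{-k})$ for every $k$.

*Step 1: the initial estimators.* Write $m_*=m(s_*,\cdot)$, and let $p_*$ be the density of $X_t(s_*)$. We show that the event
$$\mathcal E=\Big\{\sup_{B(R_0+2)}|\widehat m_0-m_*|\le C\ell^2\Big\}$$
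has probability tending to 1. We may treat the first-step times as independent.

Truncate the noise at $b_T=T^{1/(d+3)}\log T$. With probability tending to 1 this changes no observation. It changes the mean of the noise by $O(b_T^{-d-2})=o(\ell^2)$. The numerator and denominator of the Nadaraya–Watson ratio, each divided by $T_1$, then have means within $C\ell^2$ of $m_*p_*$ and $p_*$.

Their summands have variance $O(\ell^{-d})$ and size $O(b_T\ell^{-d})$, and $b_T\ell^2\to0$. By Bernstein's inequality, a deviation exceeding $\ell^2$ at a given point has probability at most
$$2\exp(-cT_1\ell^{d+4})\le2\exp(-c\log^2T).$$
Both averages have Lipschitz constants polynomial in $T$. A union bound over a grid of polynomial size therefore gives $P(\mathcal E)\to1$.

Put $g_i=m(s_i,\cdot)-\widehat m$. We have
$$\nabla\widehat m-\nabla m_*=(\nabla K_\ell)*(\widehat m_0-m_*)+(K_\ell*\nabla m_*-\nabla m_*),$$
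and $|s_i-s_*|\le2h\le2\ell$. So on $\mathcal E$, $|g_i|+|\nabla g_i|\le C\ell$ on $B(R_0+1)$. Also $|g_i-g_{i'}|\le CN^{-1/2}$ there. Hence, on $\mathcal E$, for $x,x'\in B(R_0+1)$ with $|x-x'|\le\rho$,
$$|g_i(x)|\le C\ell,\qquad |g_i(x)-g_{i'}(x')|\le C\rho\eta,\qquad\text{where }\eta=\ell+\Lambda^{-1/2}.\tag{3.3}$$

The usual bias and variance bounds for kernel density estimators give
$$E(\widehat p_i-p_i)^2\le C\delta_T^2,\qquad E(\widehat q_i-q_i)^2\le C\delta_T^2,\qquad \delta_T=T_1^{-\mu/(2\mu+2d)},\tag{3.4}$$
at each point of $B(R_0+1)$ and $B(R_0+1)\times B(1)$ respectively. Since $\mu>d(d+2)/2$, we have $\delta_T\ell=o(T^{-1/2})$.

*Step 2: the weights.* Substitute $z=y+(x-y)/\theta$ in the definition of $V_i$. For smooth $g$ this gives
$$\int V_i^\top\nabla g=\iint\{g(z)-g(y)\}\varphi_i(z)K_h(y)\,dz\,dy=-\int gF_i .$$
Taking $g=L_\rho(x-\cdot)$ yields $\int V_i(x')^\top\nabla L_\rho(x-x')\,dx'=(L_\rho*F_i)(x)$. Since $K$ is even and $L_\rho=K_\rho*K_\rho$,
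$$\int\Psi_i(x,x')\,dx'=F_i(x),\qquad\int\Psi_i(x,x')\,dx=0.\tag{3.5}$$

Let $f_\theta$ be the density of $(1-\theta)y+\theta z$, where $y\sim K_h$ and $z\sim\varphi_i$ are independent. It is supported in $B(h+\theta R)$, and
$$f_\theta\le C\max\{(1-\theta)h,\theta R\}^{-d}\le C(h+\theta R)^{-d}.$$
As $|V_i|\le2R\int_0^1f_\theta\,d\theta$, we obtain the nonrandom bounds
$$|V_i(x)|\le\bar V(x)=CI_{B(R)}(x)\int_{h\vee|x|}^{2R}u^{-d}\,du,\qquad |F_i|\le\bar F=K_h+CR^{-d}I_{B(R)}.$$
Integration gives $\|\bar F\|_1\le C$, $\|\bar F\|_2^2\le Ch^{-d}$ and $\|\bar V\|_1\le CR$. Further, $\|\bar V\|_2^2$ is at most $CR$, $C\log(2R/h)$ and $Ch^{2-d}$ for $d=1$, $d=2$ and $d\ge3$ respectively. Because $R\le h\kappa^{1/d}$ and $n\rho^2=\Lambda h^2$, in all three cases
$$\rho^2\|\bar F\|_2^2+\|\bar V\|_2^2\le Cn\rho^2Q.\tag{3.6}$$

Put $H(x,x')=\rho\bar F(x)+\rho(K_\rho*\bar F)(x')+\bar V(x')$, $H_{ti}=H(X_{ti},X_{ti'})$ and $\bar H_t=\sum_ia_iH_{ti}$. Then $\Psi_i$ is supported in $B(R+1)^2$, and
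$$|\Psi_i(x,x')|\le C\rho^{-d-1}H(x,x')I(|x-x'|\le\rho),\qquad |u_{ti}|\le CH_{ti}/\rho.\tag{3.7}$$

For $f\ge0$ supported in $D$,
$$E\Big\{\sum_ia_if(X_{ti})\Big\}^2\le C\min\big\{\|f\|_2^2,\ n^{-1}\|f\|_2^2+\rho^{-d}\|f\|_1^2\big\}.\tag{3.8}$$
The first bound follows from Jensen's inequality. The second follows by expanding the square and using (2.2) and A4. Both hold with $X_{ti'}$ in place of $X_{ti}$, since the map $i\mapsto i'$ is at most six-to-one. We deduce
$$E\bar H_t^2\le\max_iEH_{ti}^2\le C\Lambda h^2Q,\qquad E\bar H_t^2\le C(\rho^2Q+\rho^{-d}),\tag{3.9}$$
$$E\bar H_t^2\le C\{Q+\log T+(h\vee\rho)^{2-d}\}.\tag{3.10}$$

Here (3.9) is immediate from (3.6) and (3.8). For (3.10), the two terms containing $\bar F$ contribute at most $C\rho^2\{(nh^d)^{-1}+(h\vee\rho)^{-d}\}$. If $d\le2$ or $\rho\le h$, bound the contribution of $\bar V$ by $C\|\bar V\|_2^2$. Otherwise split $\bar V$ at $|x|=\rho$. The inner part has $L^1$ norm $O(\rho)$, and we use the second bound in (3.8). The outer part has squared $L^2$ norm $O(\rho^{2-d})$, and we use the first.

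*Step 3: decomposition.* Let
$$G_{ti}=v_{ti}g_i(X_{ti})+u_{ti}\{g_i(X_{ti})-g_{i'}(X_{ti'})\}.$$
Let $\bar G_i$ be its integral over the law of $(X_{ti},X_{ti'})$, with the initial estimators held fixed. Then $\check m-m(s_0,0)=I_1+M_T+I_2+I_3$, where
$$I_1=\sum_ia_i\int K_h\,m(s_i,\cdot)-m(s_0,0),\qquad M_T=\frac1{T_2}\sum_{t\in\mathcal T}\sum_ia_i\{v_{ti}\varepsilon_{ti}+u_{ti}(\varepsilon_{ti}-\varepsilon_{ti'})\},$$
$$I_2=\sum_ia_i\Big(\bar G_i-\int K_hg_i\Big),\qquad I_3=\frac1{T_2}\sum_{t\in\mathcal T}\sum_ia_i(G_{ti}-\bar G_i).$$
Taylor's formula and (2.2) give $I_1=O(h^2)$.

The weights are $\mathcal F_{t-1}$-measurable, so $M_T$ is a sum of martingale differences. By A1,
$$E\Big(\sum_ia_iv_{ti}\varepsilon_{ti}\Big)^2\le C\max_iEv_{ti}^2\le CR^{-d}.$$
Applying A5 conditionally on $\mathcal F_{t-1}$, and then (3.7) and (3.9),
$$E\Big\{\sum_ia_iu_{ti}(\varepsilon_{ti}-\varepsilon_{ti'})\Big\}^2\le\frac{C\max_iEH_{ti}^2}{n\rho^2}+C\omega_T\rho^dE\bar H_t^2\le C(Q+\omega_T).\tag{3.11}$$
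Thus $EM_T^2\le CS_T^2$.

Next, with $q_i$ and $\widehat q_i$ evaluated at $(x',(x-x')/\rho)$,
$$\bar G_i=\int\varphi_i\frac{p_i}{\widehat p_i}g_i+\iint\Psi_i(x,x')\frac{q_i}{\widehat q_i}\{g_i(x)-g_{i'}(x')\}\,dx\,dx' .$$
If both ratios are replaced by 1, this equals $\int K_hg_i$ by (3.5). Therefore (3.3), (3.4) and (3.7) give
$$E(|I_2|I_{\mathcal E})\le C\delta_T\{\ell+\eta(\rho+R)\}\le C\delta_T\ell=o(T^{-1/2}).$$
We used $\Lambda^{-1/2}\rho=N^{-1/2}\le h$, and $\Lambda^{-1/2}R\le h$, which holds because $\kappa^{1/d}\le\Lambda^{1/2}$.

Finally put $W_t=I_{\mathcal E}\sum_ia_i(G_{ti}-\bar G_i)$. On $\mathcal E$,
$$|G_{ti}|\le C\{\ell R^{-d}I(|X_{ti}|\le R)+\eta H_{ti}\}.$$
This bound does not involve the initial estimators, and it is at most a power of $T$. Hence $EW_t^2\le C(\ell^2R^{-d}+\eta^2E\bar H_t^2)$.

For $|t-t'|\ge\lambda$, expand $E(W_tW_{t'})$ as a double sum with weights $a_ia_j$. Each term involves only the sites $s_*,s_i,s_{i'},s_j,s_{j'}$, and it vanishes when the times are independent. So $E(W_tW_{t'})=O(T^{-2})$.

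Use (3.10) for the part $\ell$ of $\eta$, and the first bound in (3.9) for the part $\Lambda^{-1/2}$. This gives
$$E(I_3^2I_{\mathcal E})\le\frac{C\lambda\ell^2}{T}\big\{R^{-d}+Q+\log T+(h\vee\rho)^{2-d}\big\}=o(S_T^2)+O(e_T^2).$$
The expansion in (i) follows, and all the bounds are uniform.

If $d\le2$ or (b) holds, then $Te_T^2\le C\ell^2\log^2T\to0$. If $d=3$, then $Te_T^2\le T^{-2/7+1/4}\log^5T\to0$. This proves (i).

*Step 4: proof of (ii).* Condition A2 gives $1/N\le(NT)^{-2/(d+6)}\le T^{-2/(d+4)}$. So the stated bandwidths satisfy (3.2) for large $T$. Since $h^2\ge r$,
$$S_T^2\le T^{-1}+(T\kappa h^d)^{-1}+(NTh^{d+2})^{-1}\le3h^4.$$
This settles (a) and (b). In case (c), $h\ge(T\Lambda)^{-1/(d+4)}$ gives
$$e_T^2/h^4\le T^{-1}\ell^2h^{-d-2}\log^2T\le(\Lambda^{d+2}/T^4)^{1/(d+4)}\log^4T\to0.\tag{3.12}$$

*Step 5: proof of (iii).* Now $Q\to0$ and $S_T^2\asymp T^{-1}$. By (i) and (3.11), only the terms $v_{ti}\varepsilon_{ti}$ in $M_T$ contribute at order $T^{-1/2}$. Put
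$$\pi_i=P(|X_{ti}|\le R),\qquad A_t=\sum_ia_iI(|X_{ti}|\le R)/\pi_i.$$
The $v_{ti}$ are bounded, so A1 and (3.4) give
$$E\Big\{\sum_ia_iv_{ti}\varepsilon_{ti}-A_t\varepsilon_{1,t}(s_0)\Big\}^2\le C\Big[\delta_T^2+\frac1n+\sup_{|s-s_0|\le h}E\{\varepsilon_{1,t}(s)-\varepsilon_{1,t}(s_0)\}^2\Big]\to0 .$$
These differences are orthogonal in $t$. Consequently
$$\sqrt{T_2}\{\check m-m(s_0,0)\}=T_2^{-1/2}\sum_{t\in\mathcal T}A_t\varepsilon_{1,t}(s_0)+o_P(1).$$

Let $\gamma_T^2=EA_t^2$. Since $EA_t=1$ and $0\le A_t\le1/\min_i\pi_i\le C$, we get the stated bounds on $\gamma_T$.

Apply A3 to four sites at a time. This gives $|\operatorname{Cov}(A_t^2,A_{t+k}^2)|\le Ce^{-k/C_0}$, so $T_2^{-1}\sum_t A_t^2-\gamma_T^2\to0$ in probability. The conditional Lindeberg condition holds because $A_t$ is bounded and the noise law is fixed. The martingale central limit theorem (Hall and Heyde 1980, Corollary 3.1) gives the first limit.

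Under tightness, the upper bound on $\gamma_T$ tends to 1 as $R\to\infty$, uniformly in $T$. A diagonal argument gives the second limit. ∎

### 3.2 Optimality

The next condition says that $\rho$ does not understate the roughness of the regressors.

**A6** The regressors are independent of the noise, and their law does not depend on $m$. Each field $X_t(\cdot)$ is distributed as $\xi+Z(\cdot)+\tau U(\cdot)$, where $\tau\in[0,1]$, $E|U(s)|^2\le C_0$, and $\xi$ is independent of $(Z,U)$ with a density bounded by $C_0$. For a fixed $\nu$, one of the following holds:

- $0<\nu<1$ and $E|Z(s)-Z(s')|^2\le C_0|s-s'|^{2\nu}$;
- $1<\nu<2$, $E|Z(s)-Z(s')|^4\le C_0|s-s'|^4$ and $E|Z(s+e)-2Z(s)+Z(s-e)|^2\le C_0|e|^{2\nu}$.

Finally, $\rho=\max(\tau,N^{-(\nu\wedge1)/2})$.

We call a rate *minimax* if one estimator attains it in probability, uniformly over $m\in\mathcal M$ and over the noise laws satisfying A1 and A5, and no estimator attains a smaller order. The law of the regressors is held as given.

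**Theorem 2.** Let A2 and A6 hold.

(i) For every $d$ there is $c>0$ with the following property. For all large $T$ there is a Gaussian noise satisfying A1 and A5, with $\omega_T=0$, for which
$$\inf_{\widehat\theta}\sup_{m\in\mathcal M}P\{|\widehat\theta-m(s_0,0)|\ge cr\}\ge1/4 .$$
The infimum is over all estimators.

(ii) If the regressors also satisfy A3 and A4, then $r$ is the minimax rate in each of the cases (a), (b) and (c).

(iii) Under A3 and A4, and for every $d$, an estimator with error uniformly $o_P(T^{-2/(d+4)})$ exists if and only if $\Lambda\to\infty$ and $N/T^{2/(d+4)}\to\infty$.

**Corollary 1.** Let A2 hold. Let the regressors be independent of the noise, with independent centred Gaussian components, each having covariance
$$\varrho^{|t-t'|}\{c_\nu(|s-s'|)+\tau^2I(s=s')\}.$$
Here $|\varrho|<1$ is fixed, $c_\nu$ is a fixed Matérn correlation function of smoothness $\nu\ne1$, and $\tau=\tau_T\in[0,1]$ is arbitrary. Then A3, A4 and A6 hold for the regressors when $C_0$ is large enough. For $d\le3$ the minimax rate is (3.1), with
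$$\Lambda=\max\{N\tau^2,\ N^{1-\nu},\ 1\}.$$

**Remark 2.** (i) In Theorem 2(ii), root-$T$ estimation is possible exactly when $N\gtrsim T^{(d+2)/4}$ and $\kappa\gtrsim T^{d/4}$. For one regressor with exponential covariance and no nugget, the condition is $N\gtrsim T$. With a fixed nugget it is $N\gtrsim T^{3/4}$. For $\nu>1$ and $\tau=O(N^{-1/2})$, no estimator improves uniformly on the single-site rate $T^{-2/(d+4)}$. In that case the negative conclusion of LTY about rates extends to all estimators.

(ii) The least favourable noise varies with $N$ and $T$. We do not claim that $r$ is optimal for each fixed $\Gamma_1$. The boundary case $\nu=1$ is also not covered.

(iii) For $d\ge4$ outside (b) and (c), we have not determined the minimax rate. Some restriction is necessary when $d\ge5$.

To see this, take $\nu=3$, $\tau=1/T$ and $N=T^{d+2}$ in Corollary 1, so that $r\asymp T^{-1/2}$. Put $b=cT^{-1/d}$. With probability tending to 1, all nugget terms are smaller than $b$. An observation $(s_i,X_{ti})$ within $b$ of $(s_0,0)$ then requires $|\xi+Z(s_0)|\le b\{2+\operatorname{Lip}(Z)\}$, an event of probability at most $Cb^d$ at each time. For small $c$ it is therefore likely that no such observation occurs. A bump in $m$ of height $cb^2\asymp T^{-2/d}\gg r$ then goes undetected.

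**Proof of Theorem 2.** For (i) we compare $m=0$ with an alternative $m_1\in\mathcal M$ satisfying $m_1(s_0,0)\ge2cr$. By Pinsker's inequality and the two-point argument (Tsybakov 2009, Chapter 2), it suffices that the Kullback–Leibler divergence is at most $1/2$.

The noise at each time will be a linear function of independent standard normal variables $\zeta$, drawn independently over time. Suppose that shifting these variables by a vector $\beta_t$ adds $m_1(s_i,X_{ti})$ to the noise at every site. Conditioning on the regressors shows that the divergence is at most $\frac12\sum_tE|\beta_t|^2$.

In any dimension, let $\phi$ be a smooth function with values in $[0,1]$, equal to 1 on $B(1/2)$ and to 0 outside $B(1)$. Put $\chi(s)=\phi\{(s-s_0)/h\}$. Below, $c_1$ is chosen small enough for A1 and A5, and then $c_2$ is chosen small. We distinguish which term of $r$ is largest.

*The first term is largest.* Take $\varepsilon_t(s)=c_1\zeta$ and $m_1=c_2T^{-1/2}$. The divergence is $c_2^2/(2c_1^2)$.

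*The second term is largest.* Take $h=(NT)^{-1/(d+6)}\ge N^{-1/2}$. Let $\varepsilon_t(s)=c_1\zeta(s)$, independent over locations, and $m_1=c_2h^2\chi(s)\phi(x/h)$. The divergence is at most $Cc_2^2\,Th^4\,Nh^2\,h^d=Cc_2^2$.

*The third term is largest.* Take $h=(T\kappa)^{-1/(d+4)}$, so that again $h\ge N^{-1/2}$. Let $m_1=c_2h^2\chi(s)\psi(x)$, where
$$\psi(x)=\begin{cases}\phi\{x/(h\sqrt\Lambda)\},&d=1,\\ k^{-1}\sum_{j=0}^{k-1}\phi\{x/(2^jh)\},\quad k=1+\lceil\log_4\Lambda\rceil,&d=2,\\ \phi(x/h),&d\ge3.\end{cases}$$
Then $\psi(0)=1$ and the derivatives of $\psi$ of order $j\le2$ are $O(h^{-j})$, so $m_1\in\mathcal M$. Moreover,
$$\mathcal D\equiv\|\psi\|_2^2+\Lambda h^2\|\nabla\psi\|_2^2+h^4\|\nabla^2\psi\|_2^2\le C\kappa h^d.\tag{3.13}$$
For $d\ne2$ this follows by scaling. For $d=2$ the gradients of the summands live on disjoint annuli, so $\|\nabla\psi\|_2^2\le C/k$ and $\|\nabla^2\psi\|_2^2\le Ch^{-2}$. The triangle inequality gives $\|\psi\|_2\le C2^kh/k$, and (3.13) follows.

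We now expand $f(s)=\psi\{\xi+Z(s)\}$ over spatial scales. On the square $s_0+[-h,h]^2$ take the grids of mesh $\Delta_l=2^{-l}h$, for $0\le l\le J$, where $J$ is the largest integer with $\Delta_J\ge N^{-1/2}$. Let $\theta_{lz}$ be the bilinear hat function at node $z$ of grid $l$, and let $P_l$ denote interpolation on that grid. Then
$$P_Jf=\sum_{l=0}^J\sum_zb_{lz}\theta_{lz},\qquad b_{0z}=f(z),\qquad b_{lz}=f(z)-P_{l-1}f(z)\quad(l\ge1).$$
For $l\ge1$, each $b_{lz}$ is zero or a bounded linear combination of at most two centred second differences of $f$, with step at most $\sqrt2\Delta_l$.

Condition on $(Z,U)$ and integrate over $\xi$, whose density is bounded. Second moments are then controlled by the Taylor bounds
$$\|\psi(\cdot+y)-\psi\|_2\le|y|\,\|\nabla\psi\|_2,$$
$$\|\psi(\cdot+y)+\psi(\cdot+y')-2\psi\|_2\le|y+y'|\,\|\nabla\psi\|_2+(|y|^2+|y'|^2)\|\nabla^2\psi\|_2 .$$
Grid $l$ has $O(h^2/\Delta_l^2)$ nodes. So for $l\ge1$, A6 gives
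$$\sum_zEb_{lz}^2\le\begin{cases}Ch^2\Delta_l^{2\nu-2}\|\nabla\psi\|_2^2\le C4^{-(1-\nu)(J-l)}\mathcal D,&\nu<1,\\[2pt] Ch^2\big(\Delta_l^{2\nu-2}\|\nabla\psi\|_2^2+\Delta_l^2\|\nabla^2\psi\|_2^2\big)\le C4^{-(\nu-1)l}\mathcal D,&\nu>1.\end{cases}$$
The first line uses $\Delta_J^{2\nu-2}\le N^{1-\nu}\le\Lambda$. Also $\sum_zEb_{0z}^2\le C\|\psi\|_2^2$. With $w_l=2^{-|1-\nu|\min(l,J-l)}$, we conclude that
$$\sum_zEb_{lz}^2\le Cw_l^2\mathcal D,\qquad\sum_lw_l\le C.\tag{3.14}$$

For a site in the square, put $y_i=\psi\{\xi+Z(s_i)+\tau U(s_i)\}-P_Jf(s_i)$. The value $P_Jf(s_i)$ is a convex combination of values of $f$ at nodes within $CN^{-1/2}$ of $s_i$. Hence $Ey_i^2\le C\rho^2\|\nabla\psi\|_2^2$. The square contains $O(Nh^2)$ sites, so
$$\sum_iEy_i^2\le C\mathcal D.\tag{3.15}$$

Define the noise by
$$\varepsilon_{1,t}(s)=c_1\chi(s)\sum_{l=0}^J w_l^{1/2}\sum_z\zeta_{lz}\theta_{lz}(s),\qquad\varepsilon_{2,t}(s)=c_1\zeta(s).$$
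Its variance is at most $Cc_1^2$ and $\Gamma_1$ is continuous, so A1 holds.

To check A5, note that the increment of $\chi\theta_{lz}$ between $s_i$ and $s_{i'}$ is $O(N^{-1/2}/\Delta_l)$. It is nonzero for $O(N\Delta_l^2)$ indices $i$. For given $i$ and $l$, it is nonzero for at most eight nodes. By the Cauchy–Schwarz inequality, level $l$ contributes at most $Cc_1^2w_l\sum_iz_i^2$ to the variance in A5. Thus A5 holds with $\omega_T=0$.

Shift $\zeta_{lz}$ by $(c_2/c_1)h^2b_{lz}w_l^{-1/2}$, and $\zeta(s_i)$ by $(c_2/c_1)h^2\chi(s_i)y_i$. This adds exactly $m_1(s_i,X_{ti})$ at each site. By (3.13)–(3.15), the divergence is at most
$$Cc_2^2\,Th^4\mathcal D\le Cc_2^2\,T\kappa h^{d+4}=Cc_2^2 .$$
This proves (i). Part (ii) follows from (i) and Theorem 1(ii).

The two conditions in (iii) together are equivalent to $r=o(T^{-2/(d+4)})$, so they are necessary by (i). For sufficiency, apply Theorem 1(i) with
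$$h^2=C_1\max\{r,\ T^{-2/(d+4)}/\log T\},\qquad R=\min(1,h\kappa^{1/d}).$$
As in Step 4, $S_T=O(h^2)$. For $d\le3$ we have $e_T=o(T^{-1/2})$. For $d\ge4$, the first inequality in (3.12) bounds $e_T^2/h^4$ by $T^{-4/(d+4)}$ times a power of $\log T$. The error is therefore $O_P(h^2)=o_P(T^{-2/(d+4)})$. ∎

**Proof of Corollary 1.** Put $\rho=\max(\tau,N^{-(\nu\wedge1)/2})$. At any five sites, the regressors are a linear image of $5d$ independent Gaussian AR(1) series with coefficient $\varrho$. This gives A3, uniformly in the sites.

We use three standard properties of the Matérn family (Stein 1999, Chapter 2). For bounded $u$, $1-c_\nu(u)\asymp u^{2(\nu\wedge1)}$. For $\nu>1$, second differences of step $e$ have variance $O(|e|^{2\min(\nu,3/2)})$. The spectral density $f_\nu(\omega)$ is of the order $(1+|\omega|^2)^{-\nu-1}$.

Each component of $X_{ti}-X_{ti'}$ has variance of the order $\rho^2$. Its squared correlation with the same component of $X_{ti'}$ is at most $1/2$, since $c_\nu\ge0$. So $q_i$ is a centred Gaussian density whose covariance eigenvalues are bounded away from 0 and $\infty$, and the same is true of $p_i$. For $i\ne j$, the covariance matrix of $(X_{ti},X_{tj})$ has determinant at least $c\rho^{2d}$. This proves A4.

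For A6, take a smooth compactly supported function $g$ equal to 1 on $\mathcal S$. Fourier inversion and the Cauchy–Schwarz inequality give, for any locations $s_j\in\mathcal S$ and real $z_j$,
$$\Big(\sum_jz_j\Big)^2\le C\int\frac{|\widehat g|^2}{f_\nu}\ \sum_{j,k}z_jz_kc_\nu(|s_j-s_k|).$$
The integral is finite. Hence $c_\nu-c$ is a covariance function on $\mathcal S$ for some $c>0$. We may therefore split off an independent $\xi\sim N(0,cI_d)$ without changing the increments. Thus A6 holds, with exponent $\min(\nu,3/2)$, and Theorem 2(ii) applies. ∎
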